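\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}

\title{Admissible prediction of the value of an optimized decision}
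\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision is chosen in a convex set by maximizing a linear payoff estimated with Gaussian error. The in-sample optimum is the usual predictor of the payoff of that decision. It is biased, and no predictor of this quantity is efficient in the Cram\'er-Rao sense. Necessary and sufficient conditions for its admissibility are proved. For an ellipsoid, it is admissible if and only if each eigenvalue of the problem is at least the sum of the following ones. For a polytope with no proper face whose affine hull contains the origin, and for every covariance matrix outside an algebraic hypersurface, it is admissible if and only if the faces of codimension at least four satisfy an explicit sign condition. In particular, the largest of four or more correlated normal observations can be inadmissible for the selected mean.
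\end{abstract}

\section{Introduction}

Let $A\subset\R^d$ be a compact convex set of decisions. The decision $a$ will pay $a'Y$, where $Y$ is an unobserved square integrable vector with unknown mean $\theta\in\R^d$. We observe $X\sim N(\theta,\Sigma)$, independent of $Y$, with $\Sigma$ known and positive definite. We take the decision $\hat a(X)$ that maximizes $a'X$ over $A$, which is almost surely unique, and we wish to predict its payoff. This is a prediction problem in the sense of Yatracos (1992). Up to a term that is the same for all predictors, the mean squared error of $p(X)$ is its quadratic error of prediction (QEP)
\[
R(\theta,p)=\E_\theta\big(p(X)-g(X,\theta)\big)^2,\qquad g(x,\theta)=\hat a(x)'\theta .
\]
The plug-in predictor is the \emph{in-sample optimum}
\[
\psi(X)=g(X,X)=\max_{a\in A}a'X .
\]
Its upward bias is known as the optimizer's curse (Smith and Winkler, 2006). If $A$ is the standard simplex, $g$ is the mean of the population with the largest observation. If $A$ is an ellipsoid, $\psi$ and $g$ are the in-sample and out-of-sample Sharpe ratios of an estimated optimal portfolio.

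One way to establish the optimality of a predictor is the Cram\'er-Rao inequality for prediction (Yatracos, 1992; Bosq and Blanke, 2007). Onzon (2013) proves it for $\mathrm L^2$-differentiable families, for biased as well as unbiased predictors, and determines the case of equality. Here equality at $\theta$ forces $p(x)-\hat a(x)'\theta$ to be an affine function of $x$. If this holds at every $\theta$, then $\hat a$ is affine and bounded, hence constant. So no efficient predictor exists once there is a choice to make. The question that remains is whether $\psi$ can be improved at all. We call $\psi$ \emph{admissible} if there is no $p$ with $R(\theta,p)\leqslant R(\theta,\psi)$ for all $\theta$ and strict inequality for some $\theta$.

For estimation, the passage from the information inequality to admissibility goes back to Hodges and Lehmann (1951). Stein (1956) showed that $X$ is admissible for $\theta$ if and only if $d\leqslant2$, and Brown (1971) explained this by the recurrence of a diffusion. These results do not apply here, because the loss matrix $\hat a(X)\hat a(X)'$ has rank one and depends on the data. The closest earlier work concerns the simplex with independent observations. Stein (1964) and Sackrowitz and Samuel-Cahn (1986) study minimaxity, Hwang (1993) gives empirical Bayes improvements, and Bolotskikh (2015) studies admissibility. Fuentes and Gopal (2017) review this literature. We know of no earlier admissibility criterion for general ellipsoids, for general polytopes, or for the simplex with correlated observations.

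Section~\ref{sec:ell} treats the ellipsoid $A=\{a:a'Wa\leqslant1\}$. If $\lambda_1\geqslant\dots\geqslant\lambda_d$ are the eigenvalues of $W^{-1}\Sigma$, we prove that $\psi$ is admissible if and only if
\[
\lambda_k\geqslant\lambda_{k+1}+\dots+\lambda_d\qquad\text{for all }k<d .
\]
For equal eigenvalues this is Stein's condition $d\leqslant 2$.

Section~\ref{sec:poly} treats polytopes. For a face $Q$, let $a_Q$ minimize $\operatorname{Var}(a'X)$ over the affine hull of $Q$. We say that $Q$ is \emph{crossed} if
\[
a\longmapsto\operatorname{Cov}(a_Q'X,a'X)-\operatorname{Var}(a_Q'X)
\]
takes both signs on $A$. Under a mild condition on $A$, and for all $\Sigma$ outside an algebraic hypersurface, we prove that $\psi$ is admissible if and only if no face of codimension at least four is crossed. The polytope may have any dimension and any combinatorial type. The question is thus reduced to finitely many sign checks.

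Both results rest on the inequalities of Section~\ref{sec:info}. The main point is that the square root of a Gaussian mixture is smooth at the scale of the noise. Subsets of the sample space of measure zero, such as an eigenspace or the set where several decisions tie, can therefore determine admissibility. The Appendices contain the proofs of this regularity property and of a general position statement.

\section{Information inequalities for the in-sample optimum}\label{sec:info}

Replacing $X$, $\theta$ and $A$ by $\Sigma^{-1/2}X$, $\Sigma^{-1/2}\theta$ and $\Sigma^{1/2}A$ does not change the problem. We therefore take $\Sigma=I$ in this section and in the proofs of the theorems and their lemmas. We write $\varphi$ for the standard normal density on $\R^d$ and $\jb{x}=1+|x|$. The letters $K$ and $\kappa$ denote positive constants which may change from line to line. They never depend on the prior or on the parameter $\delta$ introduced below.

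Since $A$ is bounded, $R(\cdot,\psi)$ is bounded. For a finite nonzero measure $\pi$ on $\R^d$ we set
\[
m=\varphi*\pi,\qquad \gamma_\pi=\frac{\hat a'\nabla m}{m},\qquad \I(\pi)=\int\gamma_\pi^2\,m\,dx .
\]

\begin{lemma}\label{lem:bayes}
If $p=\psi+\gamma$ and $\int R(\theta,p)\,\pi(d\theta)<\infty$, then
\[
\int\big(R(\theta,p)-R(\theta,\psi)\big)\pi(d\theta)=\int(\gamma-\gamma_\pi)^2m\,dx-\I(\pi).
\]
\end{lemma}

\begin{proof}
We have $p(x)-g(x,\theta)=\gamma(x)-\hat a(x)'(\theta-x)$. Both terms are square integrable for $\varphi(x-\theta)\,dx\,\pi(d\theta)$, and the posterior mean of $\hat a(x)'(\theta-x)$ is $\gamma_\pi(x)$. It remains to expand the square.
\end{proof}

The next result is the method of Blyth (1951), with the Cauchy-Schwarz bound of Brown and Hwang (1982).

\begin{proposition}\label{prop:adm}
Suppose there are finite measures $\pi_n$ with $\I(\pi_n)\to0$, whose densities are bounded below by a fixed positive constant on a fixed ball. Then $\psi$ is admissible. Moreover, if $\pi$ has density $f^2$, with $f$ Lipschitz and compactly supported, then
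\begin{equation}\label{eq:vt}
\I(\pi)\leqslant4\int\E_\theta\big(\hat a(X)'\nabla f(\theta)\big)^2\,d\theta .
\end{equation}
\end{proposition}

\begin{proof}
Suppose $R(\cdot,\psi+\gamma)\leqslant R(\cdot,\psi)$. Lemma~\ref{lem:bayes} and the triangle inequality give $\int\gamma^2\,(\varphi*\pi_n)\leqslant4\I(\pi_n)$. The functions $\varphi*\pi_n$ are bounded below by a fixed positive function, so $\gamma=0$ almost everywhere. For (\ref{eq:vt}), apply the Cauchy-Schwarz inequality to $\hat a(x)'\nabla m(x)=2\int f(\theta)\,\hat a(x)'\nabla f(\theta)\,\varphi(x-\theta)\,d\theta$.
\end{proof}

For $R\geqslant2$, let $\chi_R(s)$ equal $1$ on $[0,1]$, $1-\log s/\log R$ on $[1,R]$, and $0$ on $[R,\infty)$. The choice $f(\theta)=\chi_R(|\theta|)$, with $R\to\infty$, shows that $\psi$ is always admissible when $d\leqslant2$.

For the converse direction, let $\pi$ be finitely supported and $\delta\in(0,1]$. The function $h=\sqrt m$ is smooth and tends to $0$ at infinity. We set
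\[
\En=\|\hat a'\nabla h\|_{\mathrm L^2(\R^d)},\quad e(x)=\|\hat a'\nabla h\|_{\mathrm L^2(B(x,1))},\quad \Lambda=\sup_x\frac{h(x)}{\jb{x}^2},\quad \Xi=\delta^{-d-1}\En+\delta\Lambda .
\]
Then $\I(\pi)=4\En^2$. By Fubini's theorem, for every affine subspace $L$ with its Lebesgue measure,
\begin{equation}\label{eq:trace}
\int_Le^2\leqslant K\En^2 .
\end{equation}
The separation argument in the next proof follows Stein (1955) and Farrell (1968).

\begin{proposition}\label{prop:inadm}
Suppose that $\Lambda\leqslant K\Xi$ for all finitely supported $\pi$ and all $\delta\in(0,1]$. Then $\psi$ is inadmissible.
\end{proposition}

\begin{proof}
A small fixed $\delta$ gives $\Lambda\leqslant K\En$. Since $\Lambda^2\geqslant m(0)\geqslant\varphi(0)\pi(\{0\})$, there is $\kappa_0>0$ such that $\I(\pi)\geqslant\kappa_0\pi(\{0\})$ for all finitely supported $\pi$. Let
\[
H(\theta,\gamma)=R(\theta,\psi+\gamma)-R(\theta,\psi)+\kappa_0\mathbf 1_{\{\theta=0\}} .
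\]
For a finite set $F\ni0$ and $\eta>0$, let $C_{F,\eta}$ be the set of $\gamma\in\mathrm L^2(\P_0)$ such that $H(\cdot,\gamma)\leqslant\eta$ on $F$.

This set is not empty. Indeed, the vectors of $\R^F$ that are coordinatewise at least $H(\cdot,\gamma)$ for some $\gamma$ form a convex set, closed under increase of the coordinates. If it did not contain $(\eta,\dots,\eta)$, a separating hyperplane would give a probability $\pi$ on $F$ with $\int H(\theta,\gamma)\pi(d\theta)\geqslant\eta$ whenever $H(\cdot,\gamma)$ is finite on $F$. But $\gamma_\pi$ grows at most linearly, and for it the integral equals $\kappa_0\pi(\{0\})-\I(\pi)\leqslant0$.

The sets $C_{F,\eta}$ are convex and bounded in $\mathrm L^2(\P_0)$, and closed by Fatou's lemma. They are therefore weakly compact, and they have the finite intersection property. Any $\gamma$ in their intersection satisfies $H(\cdot,\gamma)\leqslant0$ on $\R^d$, so $\psi+\gamma$ dominates $\psi$.
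\end{proof}

The following lemma turns $\En$ into pointwise bounds. It is proved in Appendix~\ref{app:reg}.

\begin{lemma}\label{lem:point}
Let $v$ be a constant or linear vector field and $G=v'\nabla h$. Let $C$ be a closed convex cone with nonempty interior and $\varepsilon\in(0,1]$. There is $K=K(v,C,\varepsilon)$ such that for all $x\in C$,
\[
|G(x)|+|\nabla G(x)|\leqslant K\delta^{-d-1}\jb{x}^{\varepsilon}\,\|G\|_{\mathrm L^2(C\cap B(x,1))}+K\delta\Lambda\jb{x}^{-2}.
\]
\end{lemma}

\section{Admissible prediction over an ellipsoid}\label{sec:ell}

\begin{theorem}\label{th:ell}
Let $A=\{a:a'Wa\leqslant1\}$ with $W$ positive definite, and let $\lambda_1\geqslant\dots\geqslant\lambda_d$ be the eigenvalues of $W^{-1}\Sigma$. Then $\psi(X)=(X'W^{-1}X)^{1/2}$ is admissible if and only if
\begin{equation}\label{eq:ell}
\lambda_k\geqslant\lambda_{k+1}+\dots+\lambda_d\qquad\text{for all }k<d.
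\end{equation}
\end{theorem}

\begin{proof}
We may assume $d\geqslant3$. After a rotation and a scaling of $A$, we have $\psi(x)^2=x'Mx$ with $M=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_d=1$. Let $D=\sum_i\lambda_ix_i\partial_i$, so that $\hat a'\nabla=\psi^{-1}D$. Let $s_k=\sum_{i>k}\lambda_i$.

\smallskip
\emph{Necessity.} Suppose $s_k>\lambda_k$ for some $k$. Choose $\varepsilon\in(0,1]$ with $2(1+\varepsilon)\lambda_k<\lambda_k+s_k$. Lemma~\ref{lem:point}, with $G=Dh$ and $C=\R^d$, gives
\begin{equation}\label{eq:G}
|G(x)|+|\nabla G(x)|\leqslant K\delta^{-d-1}\jb{x}^{1+\varepsilon}e(x)+K\delta\Lambda\jb{x}^{-2}.
\end{equation}
Since $G(0)=0$, it follows that $|G(x)|\leqslant K\Xi|x|\jb{x}$. Hence
\begin{equation}\label{eq:conn}
|h(x)-h(0)|\leqslant\int_0^\infty|G(e^{-tM}x)|\,dt\leqslant K\Xi\jb{x}^2 .
\end{equation}
Let $L$ be the subspace of the coordinates $k,\dots,d$, and let $U=[1,2]^{d-k+1}\subset L$. For $y\in U$ and $t\geqslant0$, $\jb{e^{tM}y}$ is of order $e^{\lambda_kt}$. The Jacobian of $e^{tM}$ on $L$ is $e^{(\lambda_k+s_k)t}$. So (\ref{eq:G}), (\ref{eq:trace}) and the Cauchy-Schwarz inequality give
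\[
\int_Uh\leqslant\int_0^\infty\!\!\int_U|G(e^{tM}y)|\,dy\,dt\leqslant K\Xi\int_0^\infty\big(e^{(1+\varepsilon)\lambda_kt-(\lambda_k+s_k)t/2}+e^{-2\lambda_kt}\big)dt\leqslant K\Xi .
\]
With (\ref{eq:conn}) we obtain $h(0)\leqslant K\Xi$, and then $\Lambda\leqslant K\Xi$. Proposition~\ref{prop:inadm} applies.

\smallskip
\emph{Sufficiency.} Suppose (\ref{eq:ell}) holds. We construct a function $q$ that is almost annihilated by $D$, and then deconvolve it approximately. Let $\tau=\sum_i\lambda_i$, fix an integer $n\geqslant\tau$, and let $N=(2n+1)\lambda_1$. Set $\rho_0=1$ and
\[
\rho_k(x)=\Big(1+\sum_{i\leqslant k}|x_i|^{N/\lambda_i}\Big)^{1/N},\qquad t_k=\log(\rho_k/\rho_{k-1})\geqslant0 .
\]
These functions are of class $C^{2n}$, and $Dt_k=\rho_{k-1}^{-N}-\rho_k^{-N}$. Since $|x_i|\leqslant\rho_k^{\lambda_i}$ for $i\leqslant k$ and $\lambda_i\geqslant1$, we have $|\partial^\alpha\rho_k^N|\leqslant K\rho_k^{N-|\alpha|}$ for $|\alpha|\leqslant2n$. Therefore
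\begin{equation}\label{eq:tk}
|\partial^\alpha t_k|\leqslant K\rho_{k-1}^{-|\alpha|}\quad(1\leqslant|\alpha|\leqslant2n),\qquad|\partial^\alpha Dt_k|\leqslant K\rho_{k-1}^{-N}\quad(|\alpha|\leqslant2n).
\end{equation}
For parameters $\varepsilon_k\in(0,1]$ and $T_k\geqslant0$, define
\[
F_k(t)=e^{-\varepsilon_kt}(1+e^{t-T_k})^{-\tau-1},\qquad\sigma_k=-\frac{d}{dt}\log F_k,\qquad q=\prod_{k=1}^dF_k(t_k).
\]
In what follows $K$ does not depend on these parameters. We have $0<\sigma_k\leqslant K$, and the derivatives of $\sigma_k$ up to order $2n$ are bounded by $K\sigma_k$. Expand the derivatives of $q$ by the chain rule, and in each product use the smallest index $k$ that occurs. By (\ref{eq:tk}),
\begin{equation}\label{eq:q}
|\partial^\alpha q|\leqslant Kq\sum_k\sigma_k(t_k)\rho_{k-1}^{-|\alpha|},\qquad|\partial^\beta Dq|\leqslant Kq\sum_k\sigma_k(t_k)\rho_{k-1}^{-N},
\end{equation}
for $1\leqslant|\alpha|\leqslant2n$ and $|\beta|\leqslant2n-2$.

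Let $q_S(x)=q(x/S)$, and take the prior density
\[
\pi=\sum_{j=0}^{n-1}\frac{(-\Delta/2)^jq_S}{j!}.
\]
By (\ref{eq:q}) we can fix $S\geqslant1$, independently of the parameters, so that $q_S/2\leqslant\pi\leqslant2q_S$. In particular $\pi\geqslant\kappa$ on the unit ball. Let $\Delta_M=\sum_i\lambda_i\partial_i^2$. Integration by parts gives $D(\varphi*\pi)=\varphi*(D\pi-\Delta_M\pi)$. The relation $\Delta D=D\Delta+2\Delta_M$ gives
\[
D\pi-\Delta_M\pi=\sum_{j=0}^{n-1}\frac{(-\Delta/2)^jDq_S}{j!}-\frac{\Delta_M(-\Delta/2)^{n-1}q_S}{(n-1)!}.
\]
The last term involves only derivatives of order $2n$. Also $\E_\theta\psi(X)^{-2}\leqslant K\jb{\theta}^{-2}$, because $d\geqslant3$. The Cauchy-Schwarz inequality and (\ref{eq:q}) now yield
\[
\I(\pi)\leqslant\int\frac{(D\pi-\Delta_M\pi)^2}{\pi}\,\E_\theta\psi(X)^{-2}\,d\theta\leqslant K\sum_kI_k,\qquad I_k=\int q\,\sigma_k(t_k)^2\rho_{k-1}^{-2\tau}\jb{x}^{-2}dx .
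\]

The substitution $x_j=\rho_{j-1}^{\lambda_j}u$ turns $t_j$ into $t_j(u)=N^{-1}\log(1+|u|^{N/\lambda_j})$. Hence
\[
\int F_j(t_j)\rho_j^{s_j}\,dx_j=\rho_{j-1}^{s_{j-1}}\int F_j(t_j(u))\,e^{s_jt_j(u)}\,du ,
\]
and the last integral is finite because $s_j+\lambda_j<\tau+1$. Iterating shows that $\pi$ is a finite measure.

In $I_k$ we bound $\jb{x}^{-2}$ by $(1+|x_k|)^{-2}$, and $F_j$ by $1$ for $j<k$. Integration over $x_d,\dots,x_{k+1}$ produces $C_k\rho_k^{s_k}$, where $C_k$ depends only on $F_{k+1},\dots,F_d$. In the integral over $x_k$, condition (\ref{eq:ell}) gives $e^{s_kt_k(u)}\leqslant e^{\lambda_kt_k(u)}\leqslant1+|u|$, and we have $|x_k|\geqslant|u|$. The remaining factor $\rho_{k-1}^{s_{k-1}-2\tau}\leqslant\rho_{k-1}^{-\tau}$ is integrable in $x_1,\dots,x_{k-1}$, since $\lambda_1+\dots+\lambda_{k-1}<\tau$. Thus
\[
I_k\leqslant KC_k\int\frac{(F_k\sigma_k^2)(t_k(u))}{1+|u|}\,du\leqslant KC_k\Big(\sup_{[0,1]}\sigma_k^2+\int_0^\infty F_k\sigma_k^2\,dt\Big)\leqslant KC_k\big(\varepsilon_k+e^{-\varepsilon_kT_k}\big).
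\]
Choosing $(\varepsilon_k,T_k)$ in the order $k=d,d-1,\dots,1$ makes $\I(\pi)$ arbitrarily small. Proposition~\ref{prop:adm} completes the proof.
\end{proof}

\begin{remark}
For $W=\Sigma=I$ and $d\geqslant3$, the computation of James and Stein (1961) shows that $|X|-(d-2)/|X|$ dominates $\psi$. The failure of (\ref{eq:ell}) at $k=1$ is the trace condition $\sum_i\lambda_i>2\lambda_1$, familiar from Bock (1975). The other conditions cannot be omitted. The spectrum $(4,2,1,1)$ gives admissibility, while $(4,1,1,1)$ gives inadmissibility, and the proof of the latter uses paths to infinity that lie in the hyperplane $x_1=0$.
\end{remark}

\section{Admissible prediction over a polytope}\label{sec:poly}

Faces are nonempty. For a face $Q$ of $A$, we write $\dir Q$ for the linear space parallel to $\aff Q$, and $\codim Q=d-\dim Q$. Recall that $a_Q$ minimizes $a'\Sigma a$ over $\aff Q$.

\begin{definition}
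The face $Q$ is \emph{crossed} if $a\mapsto a_Q'\Sigma(a-a_Q)$ takes both positive and negative values on $A$.
\end{definition}

Let $\mathcal U$ be the finite family of the subspaces $U_1\cap U_2$, where each $U_i$ is spanned by some vertices of $A$ and some differences of vertices.

\begin{assumption}\label{ass}
The set $A$ is a polytope, and the following conditions hold.
\begin{enumerate}
\item $A$ spans $\R^d$, and $0\notin\aff Q$ for every proper face $Q$.
\item For all $U,V\in\mathcal U$, the form $u'\Sigma v$ on $U\times V$ has rank $\min(\dim U,\dim V)$.
\end{enumerate}
\end{assumption}

The second part of condition 1 holds whenever $0$ is interior to $A$, and whenever $A$ lies in a hyperplane that misses $0$. Condition 2 holds for all $\Sigma$ outside an algebraic hypersurface (Appendix~\ref{app:gen}). Together they imply
\begin{equation}\label{eq:G1}
a_Q'\Sigma(a-a_Q)\neq0\qquad\text{for every face $Q$ and every vertex $a\notin Q$}.
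\end{equation}
Indeed, let $b$ be a vertex of $Q$. The spaces $\spn Q$ and $\dir Q+\R(a-b)$ have the same dimension. The nonzero vector $a_Q$ belongs to the first one and is $\Sigma$-orthogonal to $\dir Q$, so it is not $\Sigma$-orthogonal to $a-b$.

We return to $\Sigma=I$. The normal cone of $Q$ is
\[
N_Q=\{x:\ a'x=\psi(x)\text{ for all }a\in Q\}.
\]
It spans $(\dir Q)^\perp$, and its faces are the cones $N_{\tilde Q}$ with $\tilde Q\supset Q$. A point of its relative interior \emph{exposes} $Q$, that is, its set of maximizers is exactly $Q$. The vector $a_Q$ is the orthogonal projection of any point of $\aff Q$ on $\spn N_Q$. The face $Q$ is crossed if and only if neither $a_Q$ nor $-a_Q$ belongs to $N_Q$. By (\ref{eq:G1}), $a_Q$ is parallel to no facet of $N_Q$. So if $Q$ is proper and not crossed, one of $\pm a_Q$ lies in the relative interior of $N_Q$. We call that vector $b_Q$. Finally, $Z_k$ denotes the union of the normal cones of dimension at most $k$.

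Let $P$ be a crossed face of codimension $3$. A line parallel to $a_P$ that meets $N_P$ meets it in a compact segment. If this segment is not a point, we call it a \emph{chord} and declare its endpoints adjacent. This defines a graph of bounded degree on $Z_2\setminus\{0\}$. For the sake of an induction, we state the next lemma for polyhedra that may be unbounded, with the same definitions.

\begin{lemma}\label{lem:finite}
Let $A$ be a polyhedron such that, for every face $Q$, $a_Q$ is parallel to no facet of $N_Q$. If no face of codimension at least $4$ is crossed, then every component of the graph of chords is finite.
\end{lemma}

\begin{proof}
For a face $Q$, let $Q^\circ$ be the face whose relative interior contains the point of $Q$ nearest to $0$. That point is $a_{Q^\circ}$. Let $B=A^\circ$. We argue by induction on $\codim B$. Let $\mathcal F$ be the family of the faces containing $B$ if $\codim B\geqslant4$, and let $\mathcal F$ be empty otherwise.

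We first show that $P^\circ=P$ when $\codim P=3$ and $P\notin\mathcal F$. Otherwise $P^\circ$ has codimension at least $4$, so $a_{P^\circ}'(a-a_{P^\circ})$ has a constant strict sign on $A\setminus P^\circ$. This quantity is nonnegative on $P$, hence positive on $A\setminus P^\circ$. So $a_{P^\circ}$ is the point of $A$ nearest to $0$. Then $P^\circ=B$ and $P\in\mathcal F$, a contradiction.

Consider a chord of $N_P$ with $P\notin\mathcal F$. Orient it in the direction $-a_P$, from $x_1$ to $x_2$. Let $Q_1,Q_2\supsetneq P$ be the faces exposed by $x_1,x_2$. For small $t>0$, the points $x_1-ta_P$ and $x_2+ta_P$ belong to $N_P$. Therefore
\[
a_P'(a-a_P)\geqslant0\ \text{ on }Q_1,\qquad a_P'(a-a_P)\leqslant0\ \text{ on }Q_2 .
\]
Since $a_P$ is in the relative interior of $P$, the first inequality gives $P=Q_1^\circ$. So $x_1$ determines the chord. Also $Q_1\notin\mathcal F$, because $Q^\circ=B$ for $Q\in\mathcal F$. The second inequality is strict somewhere on $Q_2$, because $a_P$ is parallel to no facet of $N_P$. So $|a_{Q_2^\circ}|<|a_P|$, and directed paths have bounded length. These chords therefore form finite trees, each directed towards a single root. Every point that exposes a face of $\mathcal F$ is a root.

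The remaining chords have $P\in\mathcal F$ and join such roots. It suffices to show that they form finite components. There are none if $\mathcal F$ is empty or $B=A$. Otherwise they are the chords of the polyhedron
\[
A^*=-a_B+\{t(a-b):\ t\geqslant0,\ a\in A,\ b\in B\}.
\]
Indeed, the faces of $A^*$ correspond to the faces $Q\supset B$, with the same normal cones and with $-a_Q$ in place of $a_Q$. So $A^*$ satisfies the hypotheses of the lemma. Moreover $a_B'(a-a_B)>0$ on $A\setminus B$, so $-a_B$ is not the point of $A^*$ nearest to $0$. Hence $(A^*)^\circ$ has smaller codimension than $B$, and the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:omega}
Suppose that $d\geqslant3$, that condition 1 of Assumption~\ref{ass} and (\ref{eq:G1}) hold, and that no face of codimension at least $4$ is crossed. Then there is a continuous, piecewise linear, positively homogeneous function $\omega\geqslant0$ on $Z_3$ such that
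\begin{enumerate}
\item $\omega(x)\geqslant\kappa|x|$ on $Z_2$,
\item in each three-dimensional cone $N_P$, $\omega$ is constant on the lines parallel to $a_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark the rays contained in $Z_1$, and one ray inside each two-dimensional normal cone. Then mark all the rays reached from these by sequences of chords. By Lemma~\ref{lem:finite} and homogeneity, finitely many rays are marked. On them, let $\omega(x)$ be the largest norm of a point in the component of $x$. The marked rays cut $Z_2$ into sectors of angle less than $\pi$, and we extend $\omega$ linearly to each sector.

Let $P$ be crossed, of codimension $3$. The map of the boundary of $N_P$ that exchanges the two ends of each chord is a homeomorphism and preserves the marked rays. It therefore sends each open sector into an open sector, and it is linear there. It preserves $\omega$ on the two boundary rays, hence on the whole sector. So $\omega$ extends to $N_P$ as a function constant on chords. If $P$ is not crossed, each line parallel to $a_P$ that meets $N_P$ meets its relative boundary exactly once, and we extend $\omega$ in the same way.
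\end{proof}

\begin{proposition}\label{prop:suff}
Suppose that condition 1 of Assumption~\ref{ass} and (\ref{eq:G1}) hold. If no face of codimension at least $4$ is crossed, then $\psi$ is admissible.
\end{proposition}

\begin{proof}
We may assume $d\geqslant3$. Any $\theta$ lies in $N_{Q_0}$ for some vertex $Q_0=\{a_0\}$. If $d\geqslant4$, subtract from $\theta$ the largest multiple of $b_{Q_0}$ that keeps it in this cone. The result lies in $N_{Q_1}$ for an edge $Q_1\supset Q_0$. Continuing in this way, we obtain faces $Q_0\subset\dots\subset Q_{d-3}=P$, with $\dim Q_j=j$, and
\begin{equation}\label{eq:flag}
\theta=\sum_{j=0}^{d-4}u_jb_{Q_j}+z,\qquad u_j\geqslant0,\quad z\in N_P .
\end{equation}
For $d=3$ the sum is empty. At each step the multiple subtracted is a minimum of linear functions, and it vanishes on the relative boundary of the cone. So $u_j$ and $z$ are well defined, continuous and piecewise linear functions of $\theta$. For a fixed chain of faces they are linear coordinates on the cone described by (\ref{eq:flag}). We work on one of these finitely many cones.

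By a dimension count, $\spn Q_i=\spn(b_{Q_0},\dots,b_{Q_i})$ for $i\leqslant d-4$, and $\spn P$ is spanned by all the $b_{Q_j}$ in (\ref{eq:flag}) together with $a_P$. Let $a$ be a vertex, and let $\partial_a$ be the derivative in the direction $a$. If $a\in Q_i$ with $i\leqslant d-4$, then $\partial_az=0$ and $\partial_au_j=0$ for $j>i$. If $a\in P$, then $\partial_az$ is parallel to $a_P$, so $\partial_a(\omega\circ z)=0$.

The other vertices are rarely selected. The event $\hat a(X)=a$ requires $(a_0-a)'X\leqslant0$. Each term of (\ref{eq:flag}) contributes a nonnegative amount to $(a_0-a)'\theta$. The term of index $j$ contributes at least $\kappa u_j$ if $a\notin Q_j$. If $a\notin P$, the term $z$ contributes at least $\kappa$ times its distance to the relative boundary of $N_P$. Let $s=\dist(\theta,Z_2)$. The Gaussian tail bound gives, for almost every $\theta$,
\begin{align}
\E_\theta\big(\hat a(X)'\nabla u_j\big)^2&\leqslant K\exp\{-\kappa(u_0+\dots+u_{j-1})^2\},\label{eq:l1}\\
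\E_\theta\big(\hat a(X)'\nabla|z|\big)^2&\leqslant K\exp\{-\kappa(u_0+\dots+u_{d-4})^2\},\label{eq:l2}\\
\E_\theta\big(\hat a(X)'\nabla(\omega\circ z)\big)^2&\leqslant K\exp\{-\kappa s^2\}.\label{eq:l3}
\end{align}

Let $\chi=\chi_2$, and take
\[
f(\theta)=\chi_R(\omega(z))\;\chi(|z|/R_{d-3})\prod_{j=0}^{d-4}\chi(u_j/R_j),
\]
with all radii at least $2$. This function is Lipschitz, has compact support, and equals $1$ on a fixed ball. We bound the contribution to (\ref{eq:vt}) of the gradient of each factor.

The function $\omega\circ z$ is Lipschitz and is at least $\kappa|\theta|$ on $Z_2$. So $\jb{\theta}\leqslant K(1+s)\omega(z)$ when $\omega(z)\geqslant1$. By (\ref{eq:l3}), the first factor contributes at most
\[
\frac{K}{\log^2R}\int(1+s)^3e^{-\kappa s^2}\jb{\theta}^{-2}\min(1,R/\jb{\theta})\,d\theta\leqslant\frac K{\log R},
\]
because $Z_2$ lies in finitely many planes. By Lemma~\ref{lem:omega}, the set of $z\in N_P$ with $\omega(z)\leqslant R$ and $|z|\leqslant2R_{d-3}$ has volume at most $KR^2R_{d-3}$. So, by (\ref{eq:l2}), the second factor contributes at most $KR^2/R_{d-3}$. By (\ref{eq:l1}), the factor of index $j$ contributes at most $KR_{j+1}\cdots R_{d-4}R_{d-3}^3/R_j$.

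Choosing $R,R_{d-3},R_{d-4},\dots,R_0$ large, in this order, makes all the contributions arbitrarily small. Proposition~\ref{prop:adm} applies.
\end{proof}

We turn to the converse. A segment is called \emph{free} if, for some face $Q$ with $a_Q\neq0$, it lies in $N_Q$ and is parallel to $a_Q$. It may be reduced to a point. The next lemma shows that a crossed face produces a large family of free paths that move away from the origin.

\begin{lemma}\label{lem:paths}
Suppose that Assumption~\ref{ass} holds and that a face $P$ of codimension $n\geqslant4$ is crossed. Then there are a Euclidean space $L_0$ of dimension $n-1$, a ball $U\subset L_0$, a number $\eta>0$, unit vectors $v_1,\dots,v_r$, and injective affine maps $T_0,\dots,T_r:L_0\to\R^d$ with $T_r=(1+\eta)T_0$, such that the following holds. For $y\in U$, each segment $[T_{j-1}y,T_jy]$ is free and parallel to $v_j$. All these segments lie in a compact set that does not contain $0$.
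\end{lemma}

\begin{proof}
\emph{Step 1: projection along $a_P$.} Let $L=\spn N_P$, $c=a_P/|a_P|$ and $L_0=L\cap c^\perp$. Let $N_{Q_k}$ be the facets of $N_P$, with inward normals $\nu_k\in L$. By (\ref{eq:G1}), $\nu_k'c\neq0$. We call the index $k$ \emph{lower} if $\nu_k'c>0$ and \emph{upper} otherwise. Both kinds occur, because $P$ is crossed. With $w_k=c-\nu_k/(\nu_k'c)\in L_0$, we have
\[
N_P=\{y+tc:\ y\in L_0,\ t_-(y)\leqslant t\leqslant t_+(y)\},\qquad t_-(y)=\max_{k\text{ lower}}w_k'y,\quad t_+(y)=\min_{k\text{ upper}}w_k'y .
\]
An index is \emph{active} at $y$ if it attains the corresponding maximum or minimum. Let $\Omega=\{t_-<t_+\}$. Let $\Omega_k$ be the open subset of $\Omega$ where $k$ is the only active index of its kind.

A \emph{leg} is a segment that lies in some $\Omega_k$ and is parallel to $w_k$. The projection of $c$ on $\spn N_{Q_k}$ is $(w_k+|w_k|^2c)/(1+|w_k|^2)$, and it equals $a_{Q_k}/|a_P|\neq0$. Hence $w_k\neq0$, and the map $y\mapsto y+(w_k'y)c$ lifts a leg to a free segment of $N_{Q_k}$. Two lifts of the same point of $\Omega$ are joined by a free segment of $N_P$.

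We have $\dir P\oplus\R c=\spn P$ and $\dir P\oplus\R\nu_k=\dir Q_k$, with $\dir P$ orthogonal to $L$. Condition 2 of Assumption~\ref{ass} therefore gives the following property.
\begin{itemize}
\item[$(*)$] Consider the subspaces spanned by some of the vectors $c,\nu_k$, and their pairwise intersections. The inner product has maximal rank between any two of them.
\end{itemize}

\emph{Step 2: small translations.} The \emph{class} of $y\in\Omega$ is the set of points joined to $y$ by finitely many legs. Let $\J(y)$ be the set of indices $k$ such that this class meets $\Omega_k$. A small translate of a path of legs is again a path of legs. So $\J(\tilde y)\supset\J(y)$ for $\tilde y$ near $y$.

Let $k\in\J(y)$, and let $\Gamma$ be a path of legs from $y$ to $\Omega_k$. For $\tilde y$ near $y$ and small $\alpha\in\R$, we can go from $\tilde y$ to $\tilde y+\alpha w_k$ as follows: follow a translate of $\Gamma$, move by $\alpha w_k$, and return along another translate of $\Gamma$. By composition, every small translation in $\spn\{w_k:k\in\J(y)\}$ is realized by a path of legs.

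\emph{Step 3: a point where all translations are possible.} We show that for some $y_0$ the vectors $w_k$, $k\in\J(y_0)$, span $L_0$.

The adjacency graph of the facets of $N_P$ is connected, so some lower facet is adjacent to some upper facet. Their intersection contains a one-dimensional face $\ell=N_F$, because $\dim N_A\leqslant1$. Condition 1 gives $a_F\neq0$, so $c$ is not orthogonal to $\ell$.

It suffices to prove the assertion after discarding the facets that do not contain $\ell$. Indeed, translation by the $L_0$-component of a vector of $\ell$ preserves the legs of the smaller system. When this vector is long enough, the discarded indices are inactive along any given finite path. So for the rest of this step all the facets contain $\ell$, and the $\nu_k$ span $L\cap\ell^\perp$.

Call a point of $\Omega$ \emph{singular} if at least four indices are active at it. The singular points lie in finitely many subspaces of codimension $2$ in $L_0$. To see this, suppose first that at least three active indices are of the same kind. The corresponding facets meet in a face of codimension at least $3$. So three of their normals are independent, which gives two independent equations $(w_1-w_2)'y=(w_1-w_3)'y=0$. Suppose next that the active indices are two lower ones $1,2$ and two upper ones $3,4$. The planes $\spn(\nu_1,\nu_2)$ and $\spn(\nu_3,\nu_4)$ are distinct, because $t_-<t_+$. If $w_1-w_2$ and $w_3-w_4$ were parallel, these planes would meet in a line orthogonal to $c$, contrary to $(*)$. So there are again two independent equations.

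We shall use the following fact.
\begin{itemize}
\item[$(**)$] If a nonsingular point $x\in\Omega$ lies in the closure of a class, this class meets $\Omega_k$ for every $k$ active at $x$.
\end{itemize}
This is clear if two indices are active. Otherwise there are two active indices $i,k$ of one kind, and one index $j$ of the other kind. The vector $w_i-w_k$ lies in $\spn(\nu_i,\nu_k)$ and is orthogonal to $c$. By $(*)$, applied with $\spn(c,\nu_j)$, it is not orthogonal to $w_j$. So through any point close to $x$ there passes a leg parallel to $w_j$ that meets both $\Omega_i$ and $\Omega_k$.

Now choose $y$ such that $\J=\J(y)$ has the largest possible cardinality. Then $\J(\tilde y)=\J$ for all $\tilde y$ near $y$, and $\J$ contains indices of both kinds. Suppose that some $\nu_l$ lies outside $V=\spn\{\nu_k:k\in\J\}$. Let $v+tc$, with $v\in L_0$, be the projection of $c$ on $L\cap V^\perp$. It is not zero, because $\ell\subset V^\perp$. It belongs to $V+\R c$, so $v\in\spn\{w_k:k\in\J\}$. By $(*)$, applied to $V+\R c$ and $V+\R\nu_l$, it is not orthogonal to $\nu_l$. Thus
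\begin{equation}\label{eq:v}
w_k'v=t\quad(k\in\J),\qquad w_l'v\neq t .
\end{equation}

By Step 2, for small $\alpha$ of either sign, there is a path of legs from $y$ to $y+\alpha v$. Repeat it periodically. By (\ref{eq:v}), the result is an infinite path of legs for the system formed by the indices of $\J$ alone. After a small generic translation, it avoids the singular points. We choose the sign of $\alpha$ so that $l$ eventually overtakes all the indices of $\J$ of its kind. There is then a first point $x$ on the path at which an index outside $\J$ is active. Before $x$ the two systems agree along the path. Hence $x$ belongs to $\Omega$, by continuity of $t_\pm$, and to the closure of the class of the starting point. By $(**)$ this class meets some $\Omega_k$ with $k\notin\J$, a contradiction.

So $V=L\cap\ell^\perp$ and $V+\R c=L$, which proves the assertion.

\emph{Step 4: conclusion.} We return to the full system, with $y_0$ as in Step 3. Choose a basis $w_{k_1},\dots,w_{k_{n-1}}$ of $L_0$ with $k_i\in\J(y_0)$, and write $\eta y=\sum_i\alpha_i(y)w_{k_i}$. For small $\eta$, and $y$ in a small ball $U$ centred at $y_0$, Step 2 gives a path of legs from $y$ to $(1+\eta)y$. Each of its vertices is a constant vector plus $y+\sum_{i\leqslant j}\alpha_i(y)w_{k_i}$ for some $j$. For small $\eta$ this is an invertible affine function of $y$. The paths stay in a compact subset of $\Omega$, and $0\notin\Omega$.

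Lift the legs as in Step 1 and join consecutive lifts by segments parallel to $c$. Start and end with the lift $T_0y=y+(w_k'y)c$, for a fixed $k$ such that $y_0\in\Omega_k$. This gives the required maps.
\end{proof}

\begin{theorem}\label{th:poly}
Suppose Assumption~\ref{ass} holds. Then the in-sample optimum $\psi(X)$ is an admissible predictor of $\hat a(X)'\theta$ if and only if no face of $A$ of codimension at least $4$ is crossed.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. Suppose that a face of codimension $n\geqslant4$ is crossed. We check the hypothesis of Proposition~\ref{prop:inadm}.

The vector $a_Q$ is a linear combination of the vertices $a$ of $Q$. For each of them $N_Q\subset N_{\{a\}}$, and $\hat a=a$ in the interior of $N_{\{a\}}$. Apply Lemma~\ref{lem:point} to $G=a'\nabla h$ and $C=N_{\{a\}}$. At every point $x$ of a free segment with unit direction $v$, we obtain
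\begin{equation}\label{eq:free}
|v'\nabla h(x)|\leqslant K\delta^{-d-1}\jb{x}^{1/4}e(x)+K\delta\Lambda\jb{x}^{-2}.
\end{equation}

Let $x\in N_Q$ with $Q$ proper. By (\ref{eq:G1}), a free segment of length at most $K|x|$ joins $x$ to the relative boundary of $N_Q$. After at most $d$ such moves we reach $N_A$. This cone is either $\{0\}$ or the line spanned by $a_A$, so one more free segment leads to $0$. By (\ref{eq:free}),
\begin{equation}\label{eq:conn2}
|h(x)-h(0)|\leqslant K\Xi\jb{x}^2 .
\end{equation}

For $y\in U$, take the path of Lemma~\ref{lem:paths} and its dilations by $R=(1+\eta)^k$, $k\geqslant0$. Together they form a free path from $T_0y$ to infinity. Its points at scale $R$ have norm of order $R$, and they are of the form $R(T_{j-1}y+sv_j)$ with $|s|\leqslant K$. For fixed $s$, inequality (\ref{eq:trace}) gives
\[
\int_Ue\big(R(T_{j-1}y+sv_j)\big)^2\,dy\leqslant KR^{-(n-1)}\En^2\leqslant KR^{-3}\En^2 .
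\]
We integrate (\ref{eq:free}) along the path and then over $y$. Since $h$ vanishes at infinity,
\[
\int_Uh(T_0y)\,dy\leqslant K\sum_{R}R\,\big(\delta^{-d-1}R^{1/4}R^{-3/2}\En+\delta\Lambda R^{-2}\big)\leqslant K\Xi .
\]
With (\ref{eq:conn2}) this gives $h(0)\leqslant K\Xi$, and then $\Lambda\leqslant K\Xi$.
\end{proof}

For a nonempty set $S\subset\{1,\dots,d\}$ and $j\notin S$, let $\beta_{j|S}=\Sigma_{SS}^{-1}\Sigma_{Sj}$ be the vector of regression coefficients of $X_j$ on $X_S$.

\begin{corollary}\label{cor}
For all $\Sigma$ outside an algebraic hypersurface, the following statements hold.
\begin{enumerate}
\item Let $\hat\imath$ maximize $X_i$. Then $X_{\hat\imath}$ is admissible for $\theta_{\hat\imath}$ if and only if, for every $S$ with $1\leqslant|S|\leqslant d-3$, the numbers $\mathbf 1'\beta_{j|S}-1$, $j\notin S$, all have the same sign.
\item Let $\hat\imath$ maximize $|X_i|$. Then $X_{\hat\imath}$ is admissible for $\theta_{\hat\imath}$ if and only if $\|\beta_{j|S}\|_1<1$ for every $S$ with $1\leqslant|S|\leqslant d-3$ and every $j\notin S$.
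\end{enumerate}
\end{corollary}

\begin{proof}
Let $e_1,\dots,e_d$ be the canonical basis. In the first case $A$ is its convex hull. The face $Q$ indexed by $S$ has codimension $d-|S|+1$. We have $a_Q=v\Sigma_{SS}^{-1}\mathbf 1$ on $S$, where $v=(\mathbf 1'\Sigma_{SS}^{-1}\mathbf 1)^{-1}$. So $a_Q'\Sigma(e_j-a_Q)=v(\mathbf 1'\beta_{j|S}-1)$.

In the second case we multiply the predictor and its target by the sign of $X_{\hat\imath}$, and $A$ is the convex hull of the $\pm e_i$. A proper face is given by $S$ and a sign vector $s$, which replaces $\mathbf 1$ above. At the vertices outside this face the function $a_Q'\Sigma(a-a_Q)$ takes the values $v(\pm s'\beta_{j|S}-1)$ and $-2v$. None is zero, by (\ref{eq:G1}). So the face is not crossed if and only if they are all negative.
\end{proof}

\begin{remark}
For $d\geqslant4$, the largest observation is thus inadmissible for almost every $\Sigma$ with $\Sigma_{12}<\Sigma_{11}<\Sigma_{13}$. For $d=3$, the in-sample optimum is admissible over every polytope satisfying Assumption~\ref{ass}, although it is inadmissible over the ball $\{a:a'\Sigma a\leqslant1\}$.
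\end{remark}

\begin{remark}
Related conditions are known in sparse regression. The quantities in Corollary~\ref{cor} are those of the irrepresentable condition of Zhao and Yu (2006) and of the exact recovery condition of Tropp (2004). The position of the points $a_Q$ also governs the monotonicity of regularization paths (Efron, Hastie, Johnstone and Tibshirani, 2004; Gonz\'alez-Sanz, Nutz and Riveros Valdevenito, 2025). Averaging over paths to infinity is a form of the flow criterion for transience (Lyons, 1983).
\end{remark}

\begin{remark}
The requirement that $A$ span $\R^d$ is not a restriction. With $\Sigma=I$, the component of $X$ orthogonal to $\spn A$ is independent of the other component, and for each value of its mean it acts only as a randomization. By Jensen's inequality it can be discarded. Theorem~\ref{th:poly} therefore applies to every combinatorial problem whose feasible solutions have a fixed positive number of elements, such as assignments, spanning trees and tours.
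\end{remark}

\begin{remark}
For polytopes, the exceptional covariance matrices are not classified here, although Proposition~\ref{prop:suff} applies to those that satisfy (\ref{eq:G1}). In both theorems the dominating predictor comes from a compactness argument, and we give no formula for it.
\end{remark}

\appendix

\section{Regularity of Gaussian mixtures}\label{app:reg}

\begin{lemma}\label{lem:reg}
For every multi-index $\alpha$, $|\partial^\alpha h(x)|\leqslant K_\alpha\Lambda\jb{x}^2$.
\end{lemma}

\begin{proof}
The ratio $\partial^\beta m(x)/m(x)$ is the posterior mean of a polynomial of degree $|\beta|$ in $\theta-x$. The ratio $\partial^\alpha h/h$ is a linear combination of products of such terms, of total degree $|\alpha|$. H\"older's inequality gives
\[
|\partial^\alpha h(x)|^2\leqslant K_\alpha\int\jb{x-\theta}^{2|\alpha|}\varphi(x-\theta)\,\pi(d\theta).
\]
For the basis vectors $e_i$ we have $\varphi(z\pm e_i)=\varphi(z)\exp(\mp z_i-1/2)$. So the right hand side is at most $K_\alpha\sum_{i,\pm}m(x\pm e_i)\leqslant K_\alpha\Lambda^2\jb{x}^4$.
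\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
By Lemma~\ref{lem:reg}, the derivatives of $G$ of order $N$ are bounded by $K_N\Lambda\jb{x}^3$ on $B(x,1)$. Let $C_1=C\cap B(0,1)$ and $0<r\leqslant1$. Then $x+rC_1\subset C\cap B(x,1)$. On this set, $G$ differs from its Taylor polynomial of degree $N-1$ at $x$ by at most $K_Nr^N\Lambda\jb{x}^3$. The norm of $\mathrm L^2(C_1)$ is a norm on the finite-dimensional space of polynomials of degree less than $N$. For $N\geqslant2$, equivalence of norms and scaling therefore give
\[
|G(x)|+r|\nabla G(x)|\leqslant K_Nr^{-d/2}\|G\|_{\mathrm L^2(C\cap B(x,1))}+K_Nr^N\Lambda\jb{x}^3 .
\]
Divide by $r$, take $r=\delta\jb{x}^{-\varepsilon/(d+1)}$, and choose $N$ such that $(N-1)\varepsilon\geqslant5(d+1)$.
\end{proof}

\section{General position}\label{app:gen}

\begin{lemma}
For a given polytope $A$, the matrices $\Sigma$ that violate condition 2 of Assumption~\ref{ass} are zeros of a nonzero polynomial.
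\end{lemma}

\begin{proof}
There are finitely many pairs $(U,V)$. For each of them it suffices to find a maximal minor of the form that does not vanish identically in $\Sigma$. Passing to a subspace of the larger space, we may assume $\dim U=\dim V$. Complete a basis of $U\cap V$ to a basis of $U$ by vectors $u_i$, and to a basis of $V$ by vectors $v_i$. All these vectors are independent, so they extend to a basis of $\R^d$. Let $\Sigma$ be the inner product for which this basis is orthonormal, except that $u_i'\Sigma v_i=1/2$. It is positive definite, and the form on $U\times V$ has a diagonal matrix with nonzero diagonal entries.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blyth, C.~R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.

Bock, M.~E. (1975). Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3, 209--218.

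Bolotskikh, A. (2015). \emph{Post-Selection Inference}. PhD thesis, Cornell University.

Bosq, D. and Blanke, D. (2007). \emph{Inference and Prediction in Large Dimensions}. Wiley.

Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Brown, L.~D. and Hwang, J.~T. (1982). A unified admissibility proof. In \emph{Statistical Decision Theory and Related Topics III}. Academic Press.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. \emph{Ann. Statist.} 32, 407--499.

Farrell, R.~H. (1968). On a necessary and sufficient condition for admissibility of estimators when strictly convex loss is used. \emph{Ann. Math. Statist.} 39, 23--28.

Fuentes, C. and Gopal, V. (2017). A constrained conditional likelihood approach for estimating the means of selected populations. arXiv:1702.07804.

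Gonz\'alez-Sanz, A., Nutz, M. and Riveros Valdevenito, A. (2025). Monotonicity in quadratically regularized linear programs. \emph{SIAM J. Optim.} 35.

Hodges, J.~L. and Lehmann, E.~L. (1951). Some applications of the Cram\'er-Rao inequality. \emph{Proc. Second Berkeley Symp.}, 13--22.

Hwang, J.~T. (1993). Empirical Bayes estimation for the means of the selected populations. \emph{Sankhy\=a A} 55, 285--304.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. \emph{Ann. Probab.} 11, 393--402.

Onzon, E. (2013). Efficient prediction in $\mathrm L^2$-differentiable families of distributions. arXiv:1312.3625.

Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: a Bayes and minimax approach. \emph{IMS Lecture Notes Monogr. Ser.} 8, 386--399.

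Smith, J.~E. and Winkler, R.~L. (2006). The optimizer's curse: skepticism and postdecision surprise in decision analysis. \emph{Management Sci.} 52, 311--322.

Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26, 518--522.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.

Stein, C. (1964). Contribution to the discussion of Bayesian and non-Bayesian decision theory. Handout, Institute of Mathematical Statistics meeting.

Tropp, J.~A. (2004). Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory} 50, 2231--2242.

Yatracos, Y.~G. (1992). On prediction and mean squared error. \emph{Canad. J. Statist.} 20, 187--200.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7, 2541--2563.

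\endgroup
\end{document}
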